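# Scale-Free Networks from an Indian Buffet Attribute Structure: a Sharp Criterion and Typical Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks driven by latent features of Indian Buffet type have been proposed as models of real complex networks on the evidence of simulations. We determine when two such models are scale-free, and which distances they then have. Features follow the process of Boldi, Crimaldi and Monti with growth exponent $\beta\in[0,1)$, or the standard Indian Buffet process. Among $n$ nodes, a pair with affinity $w$ is joined with probability about $f(w)/n$, where $f$ is positive and nondecreasing. The affinity is either the number of shared features (*homophily*) or a bilinear form with independent sub-Gaussian coefficients of common positive mean (*interaction*). All results are conditional on the features and the coefficients.

We prove that the degrees have a power-law tail with exponent $\tau$ if and only if $\ln f$ has an explicit asymptotic form. Homophily with a sigmoid link, the case originally simulated, is never scale-free. Under homophily, every scale-free network with $\tau>2$ has typical distance asymptotic to $2\ln\ln n/\ln\frac{\tau}{\tau-1}$. Under interaction there is a transition at $\tau=5$, instead of the classical $\tau=3$. The typical distance is asymptotic to $2\ln\ln n/\ln\frac{4}{\tau-1}$ for $2<\tau<5$, and it is logarithmic for $\tau>5$ whenever a giant component exists. At $\tau=5$, for $\beta=0$ and the sigmoid link, it is $(\ln n)^{1/4+o(1)}$.

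*Keywords:* complex network, attribute matrix, Indian Buffet process, power law, typical distance

## 1 Introduction

Many large networks are sparse, have degrees with a power-law tail, and have short distances. In the classical models these properties are tied together by the exponent $\tau$ of the power law. In graphs with given expected degrees, as in preferential attachment graphs, two typical nodes of the giant component are at distance of order $\ln\ln n$ if $2<\tau<3$, and of order $\ln n$ if $\tau>3$ [7, 9, 12, 17]. In the first case the network is called *ultra-small*. It is then also *robust*: a giant component survives when edges are retained independently with any fixed positive probability.

Another line of research explains the edges through latent features of the nodes. Miller, Griffiths and Jordan [16] drew binary features from the Indian Buffet process [10] and applied a sigmoid to a bilinear form in them. Boldi, Crimaldi and Monti [3], building on [1], gave each node a random fitness that governs the transmission of its features. They proved that the number of features grows like $n^\beta$, or like $\ln n$ if $\beta=0$. Their main thesis was that this attribute structure produces realistic degrees, connectivity and distances. They supported it by simulations, and the related model of [8] was also validated empirically.

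Rigorous results are available for other constructions. Kim and Leskovec [14] analyzed graphs with about $\ln n$ independent attributes per node. They obtained log-normal degrees, and described how tuned attribute probabilities lead to power laws. In Bayesian statistics, power-law degrees are usually obtained by giving the nodes additional weights with a prescribed law [5, 15]. To our knowledge, it was not known whether Indian Buffet features alone can generate a sparse scale-free network.

We answer this question for $\beta\in[0,1)$ and for every positive nondecreasing link function $f$, the edge probabilities being about $f(w)/n$. The affinity $w$ is either the number of shared features (homophily) or a bilinear form with independent sub-Gaussian coefficients of mean $\mu>0$ (interaction). Below, $\alpha$ is the intensity of new features and $m_R$ is the mean fitness. The results hold for almost every realization of the features and the coefficients.

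1. **Degrees** (Theorem 4.1). The network is scale-free with exponent $\tau>1$ if and only if, as $w\to\infty$, $\ln f(w)$ is asymptotic to the corresponding entry of this table.

| | $\beta=0$ | $0<\beta<1$ |
|---|---|---|
| homophily | $\dfrac{\tau}{\tau-1}\,\dfrac{m_R\,w^2}{2\alpha}$ | $\dfrac{\tau}{\tau-1}\,\dfrac{w\ln w}{\beta}$ |
| interaction | $\dfrac{m_R\,w}{\alpha\mu\sqrt{\tau-1}}$ | $\dfrac{\sqrt w\,\ln w}{\beta\sqrt{\mu(\tau-1)}}$ |

2. **Distances** (Theorems 5.1 and 5.3). A scale-free network with $\tau>2$ is always robust and ultra-small under homophily. Under interaction it has both properties if $2<\tau<5$, and neither if $\tau>5$. In each ultra-small case the constant in front of $\ln\ln n$ depends only on $\tau$.

3. **The sigmoid link** (Corollary 4.2 and Theorem 5.4). Under homophily the limiting degree is dominated by a Poisson variable, so the power laws observed in [3] for this model cannot persist as $n\to\infty$ with fixed parameters. Under interaction with $\beta=0$, a sigmoid of slope $K$ gives $\tau=1+(m_R/(\alpha\mu K))^2$. When this exponent equals $5$, the typical distance is $(\ln n)^{1/4+o(1)}$.

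The value $5$ has a simple explanation. Say that a node has level $a$ if a fraction $e^{-a}$ of the nodes has more features than it. In the scale-free interaction case, nodes of levels $a$ and $b$ turn out to be joined with probability roughly $e^{\rho\sqrt{ab}}/n$. A node of level $a$ then has degree about $\max_b e^{\rho\sqrt{ab}-b}=e^{\rho^2a/4}$, so that $\tau=1+4/\rho^2$. It has about $e^{(\rho-1)a}$ neighbors of its own level, and this number grows with $a$ exactly when $\tau<5$.

It is known that degree correlations can remove the percolation threshold [18]. Yukich [19] constructed a spatial model, with connections governed by the smaller of two weights, that has doubly logarithmic distances even with finite degree variance. Kernels with tunable assortativity are studied in [13]. In those works the correlations are put in by design, whereas here they are forced by the power law. We use the theory of Bollobás, Janson and Riordan [4] for the giant component. Our upper bounds on distances follow the method of layers of [7, 17], and our lower bounds are related to the path counting of [4, 9].

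The paper is organized in five further sections. Section 2 studies the attribute matrix, and Section 3 defines the graph and estimates the affinities. Section 4 treats the degrees and Section 5 treats connectivity and distances. Section 6 lists the cases that remain open.

## 2 The attribute matrix

Fix $\alpha>0$, $\beta\in[0,1)$ and $c\ge0$. The fitness parameters $R_n$ are identically distributed, with $R_n\ge v>0$, mean $m_R$ and finite second moment $m_2$. Put $V_n=c+\sum_{i\le n}R_i$. Features are numbered in order of appearance, and $Z_{i,k}$ is the indicator that node $i$ has feature $k$. Let $\mathcal F_n$ be generated by the rows $Z_i$ and the variables $R_i$ with $i\le n$.

Node $1$ has $N_1\sim\mathrm{Poi}(\Lambda_0)$ features, where $\Lambda_0=\alpha$. Let $L_n=N_1+\dots+N_n$. Given $\mathcal F_n$, node $n+1$ makes the following choices independently:

- it adopts each feature $k\le L_n$ with probability $P_n(k)=V_n^{-1}\sum_{i\le n}R_iZ_{i,k}$;
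- it brings $N_{n+1}\sim\mathrm{Poi}(\Lambda_n)$ new features, where $\Lambda_n=\alpha V_n^{\beta-1}$.

Its fitness $R_{n+1}$ is independent of $(\mathcal F_n,Z_{n+1})$. For $c=0$ this is the model of [3]. For $c=1$, $\beta=0$ and $R_n\equiv1$ it is the standard Indian Buffet process.

The *type* of node $i$ is $X_i=\{k:Z_{i,k}=1\}$. It belongs to the countable family $\mathcal S$ of finite subsets of $\mathbb N$. We write $[s]=\{1,\dots,s\}$. The letter $C$ denotes finite constants, which in almost sure statements may depend on the realization.

### 2.1 Theoretical results on the frequencies of the features

Let $T_k$ be the node that brings feature $k$, and put $\omega=m_R/\alpha$. We can write $L_n=\Pi(\Lambda_0+\dots+\Lambda_{n-1})$, where $\Pi$ is a unit Poisson process, independent of $(R_i)$, with arrival times $\Sigma_k$. Since $V_n=m_Rn+o(n^{2/3})$ a.s., we have a.s.

$$\ln T_k=\omega\Sigma_k+O(1)\ \text{ if }\beta=0,\qquad \ln T_k\sim\beta^{-1}\ln k\ \text{ if }\beta>0.\tag{2.1}$$

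Hence $\sum_{k\le s}\ln T_k\sim\ell(s)$, where for real $s\ge0$

$$\ell(s)=\omega s^2/2\ \text{ if }\beta=0,\qquad \ell(s)=\beta^{-1}s\ln(1+s)\ \text{ if }\beta>0 .$$

For $n\ge T_k$,

$$P_{n+1}(k)-P_n(k)=\frac{R_{n+1}}{V_{n+1}}\big(Z_{n+1,k}-P_n(k)\big).$$

So $(P_n(k))_{n\ge T_k}$ is a bounded martingale. Let $p_k$, $\overline p_k$ and $\underline p_k$ be its limit, supremum and infimum. The maximal inequality gives

$$P\big(\overline p_k\ge tP_{T_k}(k)\mid\mathcal F_{T_k}\big)\le1/t.\tag{2.2}$$

**Lemma 2.1.** *Almost surely:*

a) *$\sum_k\overline p_kT_k^u<\infty$ for $0\le u<1-\beta$;*

b) *every $\underline p_k$ is positive, and $\sum_{k\le s}\ln\underline p_k\ge-\sum_{k\le s}\ln T_k-o(s\ln s)$.*

**Proof.** Choose $q\in(u+\beta,1)$. By (2.2) and the identity $P_{T_k}(k)=R_{T_k}/V_{T_k}$,

$$E\sum_k\overline p_k^{\,q}T_k^u\le\frac1{1-q}\sum_nn^uE\big[N_n(R_n/V_n)^q\big]\le C\sum_nn^{u+\beta-1-q}<\infty .$$

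Since $\overline p_k\le\overline p_k^{\,q}$, this proves a).

For b), fix $k$. For $n\ge T_k$ write $P_n=P_n(k)$, $U_n=V_nP_n$ and $y_n=P_n/U_n^2$. Then

$$E\big[P_{n+1}^{-1}\mid\mathcal F_n,R_{n+1}=r\big]=\frac1{P_n}\Big(1+\frac r{V_n}\Big)\Big(1-\frac r{V_n}\,\frac{U_n}{U_n+r}\Big)\le\frac{1+r^2y_n}{P_n}.$$

Thus $M_n=(P_{T_k}/P_n)\exp(-m_2\sum_{T_k\le j<n}y_j)$ is a positive supermartingale starting from $1$.

Every adoption of $k$ increases $U_n$ by at least $v$, and $U_{T_k}\geq v$. Therefore

$$E\Big[\sum_{j\ge n}y_j\,\Big|\,\mathcal F_n\Big]=E\Big[\sum_{j\ge n}\frac{Z_{j+1,k}}{U_j^2}\,\Big|\,\mathcal F_n\Big]\le h:=\sum_{r\ge1}(vr)^{-2}.$$

From $(\sum y_n)^2\le2\sum_ny_n\sum_{j\ge n}y_j$ we get $E(\sum y_n)^2\le2h^2$. Now

$$0\le Y_k:=\ln\big(P_{T_k}(k)/\underline p_k\big)\le m_2\sum_n y_n+\ln\sup_nM_n,$$

and $P(\sup_n M_n>e^t)\le e^{-t}$. Hence $\sup_kE[Y_k^2]<\infty$, and

$$P\Big(\sum_{k\le2^j}Y_k>\varepsilon j2^j\Big)\le C(\varepsilon j)^{-2}.$$

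The Borel–Cantelli lemma and monotonicity give $\sum_{k\le s}Y_k=o(s\ln s)$. Finally, $P_{T_k}(k)\ge v/V_{T_k}\ge1/(CT_k)$. ∎

### 2.2 Theoretical results on the rows

Define

$$\nu_n=\frac1n\sum_{i\le n}\delta_{X_i},\qquad\nu(x)=\prod_{k\in x}p_k\prod_{k\notin x}(1-p_k),$$

$$\pi_s=\frac1{16}\prod_{k\le s}\underline p_k,\qquad Q(x)=\sum_{k\in x}\ln(eT_k).$$

By Lemma 2.1, $\nu$ is a probability measure on $\mathcal S$ and $\pi_s\ge e^{-(1+o(1))\ell(s)}$. The rows are not exchangeable in general, and the next theorem replaces that property.

**Theorem 2.2.** *Almost surely:*

a) *$\nu_n(x)\to\nu(x)$ for every $x\in\mathcal S$;*

b) *there is $s_0$ such that, for $s\ge s_0$, we have $\nu([s])\ge\pi_s$, and $\nu_n([s])\ge\pi_s\ge n^{-1/3}$ whenever $\ell(s)\le\frac14\ln n$;*

c) *$\sup_n\int e^{(1-\varepsilon)\ell(|x|)}d\nu_n<\infty$ for every $\varepsilon>0$, and $\sup_n\int e^{\delta Q}d\nu_n<\infty$ for some $\delta>0$.*

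**Proof.** Once $x\subseteq[L_n]$,

$$P(X_{n+1}=x\mid\mathcal F_n)=e^{-\Lambda_n}\prod_{k\in x}P_n(k)\prod_{k\in[L_n]\setminus x}(1-P_n(k)).\tag{2.3}$$

This tends to $\nu(x)$, because $\Lambda_n\to0$ and $\sum\overline p_k<\infty$. By Azuma's inequality and Borel–Cantelli, for all large $n$,

$$\Big|n\nu_n(x)-\sum_{i\le n}P(X_i=x\mid\mathcal F_{i-1})\Big|\le n^{2/3}.$$

This holds for each fixed $x$, and also simultaneously for $x=[1],\dots,[n]$. Assertion a) follows.

If $s$ is large, then $\sum_{k>s}\overline p_k\le\frac12$ and $e^{-\Lambda_{T_s}}\ge\frac12$. So (2.3) is at least $4\pi_s$ for $x=[s]$ and $n\ge T_s$, and $\nu([s])\geq\pi_s$. If moreover $\ell(s)\le\frac14\ln n$, then $\pi_s\ge n^{-1/3}$, and $T_s\le n/2$ because $\ln T_s=o(\ell(s))$. Hence $n\nu_n([s])\ge2n\pi_s-n^{2/3}\ge n\pi_s$, which proves b).

For c) we use the martingale strong law [11, Theorem 2.18] in the following form. If $\phi_i\ge0$ is adapted and $\sup_iE[\phi_i^r\mid\mathcal F_{i-1}]<\infty$ a.s. for some $r>1$, then the averages $n^{-1}\sum_{i\le n}\phi_i$ are a.s. bounded. (To ensure integrability, first discard the terms whose conditional moment exceeds a fixed level.)

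Let $X_i'=X_i\cap[L_{i-1}]$ be the set of old features of node $i$. Then

$$P(|X_i'|\ge s\mid\mathcal F_{i-1})\le e_s:=\sum_{|x|=s}\prod_{k\in x}\overline p_k.\tag{2.4}$$

For $0<u<1-\beta$, Lemma 2.1 a) gives

$$e_s\le\Big(\prod_{k\le s}T_k\Big)^{-u}\frac{(\sum_k\overline p_kT_k^u)^s}{s!}=e^{-(u+\beta+o(1))\ell(s)}.$$

Letting $u\uparrow1-\beta$, we see that the strong law applies to $e^{(1-\varepsilon)\ell(|X_i'|)}$ for every $\varepsilon>0$. Also $P(N_i\ge m)\le(Ci^{\beta-1})^m$ is summable for large $m$, so $N_*=\sup_iN_i<\infty$ a.s. As $\ell(s+N_*)\sim\ell(s)$, the first bound in c) follows.

Next, for $0<2u<1-\beta$,

$$E\big[e^{2uQ(X_i')}\mid\mathcal F_{i-1}\big]\le\exp\Big(\sum_k\overline p_k(eT_k)^{2u}\Big)<\infty .$$

So the averages of $e^{uQ(X_i')}$ are bounded. The averages of $e^{uQ(X_i\setminus X_i')}$ are at most $1+L_n(en)^{uN_*}/n$. They too are bounded for small $u$, since $L_n\le n^{\beta+o(1)}$. The Cauchy–Schwarz inequality concludes the proof. ∎

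## 3 From the attributes to the edges

### 3.1 The influence matrix and the link function

As in the feature/feature model of [3], a symmetric matrix $\Xi=(\xi_{h,k})$ defines the *affinity*

$$w(x,y)=\sum_{h\in x}\sum_{k\in y}\xi_{h,k}.$$

We consider two cases.

- **(Hom)** $\Xi=I$, so that $w(x,y)=|x\cap y|$.
- **(Int)** The entries $\xi_{h,k}$, $h\le k$, are independent of each other and of $(Z,R)$. They have mean $\mu>0$ off the diagonal and mean $\mu'\in\mathbb R$ on it. For some $\sigma>0$ they all satisfy $Ee^{t(\xi-E\xi)}\le e^{\sigma^2t^2/2}$ for every real $t$.

Case (Int) includes Gaussian, uniformly bounded and deterministic entries.

Given $(Z,R,\Xi)$, the graph $G_n$ joins each pair $i<j\le n$ independently with probability $\Phi_n(w(X_i,X_j))$. We assume that, for a nondecreasing *link function* $f:\mathbb R\to(0,\infty)$ and all $w$,

$$n\Phi_n(w)\to f(w),\qquad C^{-1}\min\{f(w)/n,1\}\le\Phi_n(w)\le Cf(w)/n.\tag{3.1}$$

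An example is $\Phi_n=f/(n+f)$. The sigmoid $\Phi_n(w)=1/(1+e^{K(\vartheta_n-w)})$, with $K>0$ and $ne^{-K\vartheta_n}\to q\in(0,\infty)$, corresponds to $f(w)=qe^{Kw}$. Retaining each edge with a fixed probability multiplies $f$ by that probability. We put $\kappa(x,y)=f(w(x,y))$.

Define a scale $g$ and a function $M$ by

$$\text{(Hom)}\quad g(w)=\ell(w_+),\quad M(a,b)=\min(a,b);$$

$$\text{(Int)}\quad g(w)=\ell\big(\sqrt{w_+/\mu}\big),\quad M(a,b)=\sqrt{ab}.$$

The growth of the link is measured by

$$\overline\rho=\limsup_{w\to\infty}\frac{\ln f(w)}{g(w)}\in[0,\infty].$$

### 3.2 Analysis of the affinities

**Lemma 3.1.** *Almost surely:*

a) *$g(w([s],[t]))=M(\ell(s),\ell(t))+o(\ell(t))$ as $t\to\infty$, uniformly in $s\le t$;*

b) *for every $\varepsilon>0$ there are a function $a:\mathcal S\to[0,\infty)$ and a constant $C$ such that $\int e^ad\nu_n\le C$ for all $n$, $\int e^ad\nu\le C$, and*

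$$g(w(x,y))\le M(a(x),a(y))+\varepsilon(a(x)+a(y))+C\quad\text{for all }x,y.$$

**Proof.** Put $B=\ell(|x|)+\ell(|y|)+Q(x)+Q(y)$. Only finitely many pairs $(x,y)$ have $B$ below a given level. We claim that

$$g(w(x,y))=M(\ell(|x|),\ell(|y|))+o(B)\quad\text{as }B\to\infty.\tag{3.2}$$

In case (Hom) the estimates we need are immediate: $g(w(x,y))\le M(\ell(|x|),\ell(|y|))$, with equality when $x\subseteq y$. So we claim and prove (3.2) only in case (Int).

There, $w(x,y)$ is a linear combination of independent entries, with coefficients in $\{0,1,2\}$ that sum to $|x||y|$. Thus, for nonempty $x,y$,

$$P\big(|w(x,y)-Ew(x,y)|>u\big)\le2\exp\big(-u^2/(4\sigma^2|x||y|)\big).\tag{3.3}$$

Let $J(x)=\sum_{k\in x}\ln(k+2)\ge|x|$, and note that

$$\sum_{x\in\mathcal S}e^{-2J(x)}=\prod_k\big(1+(k+2)^{-2}\big)<\infty.$$

Take $u^2=8\sigma^2|x||y|(J(x)+J(y))$ in (3.3) and apply Borel–Cantelli. Since $Ew(x,y)=\mu|x||y|+(\mu'-\mu)|x\cap y|$, we obtain

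$$\big|w(x,y)-\mu|x||y|\big|\le C\big(J(x)+J(y)\big)^{3/2}\quad\text{for all }x,y.\tag{3.4}$$

Define $r$ by $\ell(r)=B$, so that $|x|,|y|\le r$. By (2.1), $J(x)\le CQ(x)$ if $\beta>0$, while $\max x\le CQ(x)$ if $\beta=0$. In both cases $J(x)+J(y)=O(r\ln r)$. Hence

$$\sqrt{w(x,y)_+/\mu}=\sqrt{|x||y|}+o(r).$$

As $r\to\infty$, the ratio $\ell(zr)/\ell(r)$ tends to $z^2$ if $\beta=0$ and to $z$ if $\beta>0$, locally uniformly in $z\ge0$. This gives (3.2).

Assertion a) follows because $Q([t])=O(\ell(t))$. For b), take

$$a(x)=(1-\eta)^2\ell(|x|)+\eta\delta Q(x)$$

with $\eta$ small. The integrals are bounded by Hölder's inequality, Theorem 2.2 and Fatou's lemma. The inequality follows from $M(\ell(|x|),\ell(|y|))\le(1-\eta)^{-2}M(a(x),a(y))$ and $B=O(a(x)+a(y))$. ∎

**Convention.** All results below hold for every realization of $(Z,R,\Xi)$ in a set of probability one that does not depend on $f$ or $\Phi_n$. In their statements, probabilities refer to the edges and to the sampling of nodes. In particular, $\Phi_n$ may be tuned on the matrix $Z$.

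If $\overline\rho<\infty$, then for every $\varepsilon>0$ we can choose $a$ in Lemma 3.1 b) so that

$$\kappa(x,y)\le C\exp\big\{\overline\rho\,M(a(x),a(y))+\varepsilon(a(x)+a(y))\big\}.\tag{3.5}$$

By Theorem 2.2 a) and Hölder's inequality, for $\gamma<1$,

$$\sup_n\int_{\mathcal S\setminus\mathcal S_0}e^{\gamma a}d\nu_n\to0\quad\text{as the finite set }\mathcal S_0\text{ increases to }\mathcal S.\tag{3.6}$$

If $\overline\rho<2$, the inequality $M(a,b)\le(a+b)/2$ gives $\kappa(x,y)\le Ce^{\gamma(a(x)+a(y))}$ for some $\gamma<1$. Therefore

$$\frac1nE[\text{number of edges of }G_n]\to\frac12\iint\kappa\,d\nu\,d\nu<\infty.\tag{3.7}$$

## 4 The degree distribution

Let $D_n$ be the degree of a uniformly chosen node of $G_n$. We call the network *scale-free with exponent* $\tau>1$ if $D_n$ converges in law to a finite variable $D$ with $P(D>t)=t^{-(\tau-1)+o(1)}$ as $t\to\infty$. Put $\lambda(x)=\sum_y\kappa(x,y)\nu(y)$ and

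$$\rho(\tau)=\frac\tau{\tau-1}\ \text{ in case (Hom)},\qquad\rho(\tau)=\frac2{\sqrt{\tau-1}}\ \text{ in case (Int)}.$$

**Theorem 4.1.** *Let $\beta\in[0,1)$, and assume (3.1) and either (Hom) or (Int).*

a) *If $\overline\rho<\infty$, then $D_n$ converges in law to a mixed Poisson variable $D$ with parameter $\lambda(X)$, where $X\sim\nu$.*

b) *The network is scale-free with exponent $\tau>1$ if and only if*

$$\lim_{w\to\infty}\frac{\ln f(w)}{g(w)}=\rho(\tau).$$

c) *If $\overline\rho\le1$ in case (Hom), or $\overline\rho=0$ in case (Int), then $D$ has finite moments of all orders.*

**Proof.** For fixed $x$, (3.5) gives $\kappa(x,y)\le C_xe^{a(y)/2}$. By (3.1) and (3.6),

$$\sum_{j\le n}\Phi_n(w(x,X_j))\to\lambda(x)<\infty,\qquad\sum_{j\le n}\Phi_n(w(x,X_j))^2\to0.$$

So the degree of a node of type $x$ tends in law to $\mathrm{Poi}(\lambda(x))$, and a) follows. Without any assumption on $\overline\rho$, counting only neighbors of finitely many types shows that any limit $D$ stochastically dominates $\mathrm{Poi}(\lambda(X))$. For large $t$, Chernoff's bounds give

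$$\tfrac12\,\nu\{\lambda>2t\}\le P\big(\mathrm{Poi}(\lambda(X))>t\big)\le\nu\{\lambda>t/2\}+e^{-t/6}.$$

It therefore remains to study the tail of $\lambda$.

For $u\ge0$ let $F(u)=\ln f(g^{-1}(u))$, where $g$ is restricted to $[0,\infty)$. Let

$$\Theta(r)=\max_{b\ge0}\{rM(1,b)-b\}.$$

This equals $(r-1)_+$ in case (Hom) and $r^2/4$ in case (Int), so that $\Theta(\rho(\tau))=1/(\tau-1)$. If $\Theta(r)>0$, the maximum is attained at a unique point $b_r>0$.

*Lower bound.* Suppose that $\Theta(r)>0$ and that $F(u)\ge ru$ for all $u$ in an unbounded set. For such $u$ put $z=u/M(1,b_r)$. Fix $\eta'>0$ and choose integers $s,t$ with $\ell(s)\sim(1+\eta')z$ and $\ell(t)\sim b_r\ell(s)$. By Lemma 3.1 a), $g(w([s],[t]))\ge u$ for large $u$. Hence $\lambda([s])\ge e^{ru}\pi_t$, while $\nu([s])\ge\pi_s$. Since $\eta'$ is arbitrary, for every $\eta>0$ and all large $u$ in the set,

$$\nu\{\ln\lambda>(\Theta(r)-\eta)z\}\ge e^{-(1+\eta)z}.\tag{4.1}$$

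*Upper bound.* Let $\overline\rho<\infty$, and take $a$ from Lemma 3.1 b). If $a(x)\le z$, then writing $a(y)=bz$ and using $\int e^ad\nu\le C$ gives

$$\ln\lambda(x)\le C+\sup_{b\ge0}\big\{F\big(zM(1,b)+\varepsilon z(1+b)+C\big)-bz\big\}.\tag{4.2}$$

The expression in braces is at most $zh_\varepsilon(b)+C$, where

$$h_\varepsilon(b)=(\overline\rho+\varepsilon)\big(M(1,b)+\varepsilon(1+b)\big)-b.$$

As $\varepsilon\to0$ we have $h_\varepsilon\to h_0$ locally uniformly, and $h_\varepsilon(b)\le C-b/2$ uniformly. So the supremum of $h_\varepsilon$ over any given set tends to that of $h_0$. Since $\nu\{a>z\}\le Ce^{-z}$, for every $\eta>0$ and all large $z$,

$$\nu\{\ln\lambda>(\Theta(\overline\rho)+\eta)z\}\le Ce^{-z}.\tag{4.3}$$

This proves c). Together with (4.1), where we let $r\uparrow\rho(\tau)$, it proves the "if" part of b).

*Necessity.* The argument is in the spirit of the exponential Tauberian theorems [2, Section 4.12]. Suppose that the network is scale-free with exponent $\tau$, and put $\rho=\rho(\tau)$. Domination and (4.1) give $\Theta(r)\le1/(\tau-1)$ for every $r<\overline\rho$. Thus $\overline\rho\le\rho$. Now a) applies, so

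$$\nu\{\lambda>t\}=t^{-1/\Theta(\rho)+o(1)},\tag{4.4}$$

and (4.3) forces $\overline\rho=\rho$.

Suppose that $F(u_j)\le ru_j$ for some $r\in(0,\rho)$ and some sequence $u_j\to\infty$. Choose $\chi>1$ with $\chi r<\rho$, and put $z_j=u_j/(\chi M(1,b_\rho))$. Let $I$ be a small open neighborhood of $b_\rho$, and consider (4.2) with $z=z_j$, $\varepsilon$ small and $j$ large.

For $b\in I$ the argument of $F$ is at most $u_j$. By monotonicity, the expression in braces is at most $z_j(\chi rM(1,b_\rho)-b)$. If $I$ is small enough, the supremum of this coefficient over $I$ is less than $\Theta(\rho)$. For $b\notin I$ we use $\sup_{b\notin I}h_\varepsilon(b)<\Theta(\rho)$, which holds for small $\varepsilon$ because the maximizer is unique. Hence, for some $\eta>0$ and all large $j$,

$$\nu\{\ln\lambda>(\Theta(\rho)-\eta)z_j\}\le Ce^{-z_j}.$$

This contradicts (4.4). So $F(u)/u\to\rho$. ∎

In [3] the sigmoid is tuned to a prescribed density. That is, $\vartheta_n$ is chosen so that the expected number of edges is asymptotic to $dn/2$, for a given $d>0$. Whenever the link $e^{Kw}$ has $\overline\rho<2$, (3.7) and monotonicity in $\vartheta_n$ show that

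$$ne^{-K\vartheta_n}\to q=d\Big/\iint e^{Kw}d\nu\,d\nu .$$

So this tuning satisfies (3.1). In case (Hom) we have $\overline\rho=0$ for every $K$.

**Corollary 4.2.** *Let $\beta\in[0,1)$, and assume (3.1) with $f(w)=qe^{Kw}$.*

a) *In case (Hom), $D$ is stochastically dominated by a Poisson variable with the finite mean $q\exp\{(e^K-1)\sum_kp_k\}$.*

b) *In case (Int) with $\beta=0$, the network is scale-free with exponent*

$$\tau=1+\Big(\frac{m_R}{\alpha\mu K}\Big)^2.$$

c) *In case (Int) with $\beta>0$, the network is not scale-free.*

**Proof.** In a) we have $\lambda(x)=q\prod_{k\in x}(1+(e^K-1)p_k)$. In b) we have $g(w)=\omega w_+/(2\mu)$, so $\ln f/g\to2\mu K/\omega$. In c) we have $\ln f/g\to\infty$. ∎

**Remark 4.3.** The step function ($K=\infty$), also simulated in [3], gives no power law in case (Hom) either. The nodes of type $[s]$ form a clique when $s>\vartheta_n$. By Theorem 2.2 b), having $O(n)$ edges thus forces $\vartheta_n\to\infty$. By Theorem 2.2 a), all but $o(n)$ nodes are then isolated.

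**Remark 4.4.** A positive mean is necessary in Corollary 4.2 b). Suppose that $\mu\le0$, as with centered Gaussian coefficients. Adding a constant to all the entries can make the mean positive and arbitrarily small, and it only increases $\kappa$. So the proof of Theorem 4.1 a) still applies, and $D$ has finite moments of all orders.

## 5 Connectivity and distances

Throughout this section $\overline\rho<2$, which for a scale-free network means $\tau>2$. The *typical distance* $H_n$ is the distance between two independent uniform nodes of the largest component.

Consider the branching process whose root has type $X\sim\nu$, and in which an individual of type $x$ has $\mathrm{Poi}(\kappa(x,y)\nu(y))$ children of type $y$, independently over $y$. Let $\zeta$ be its survival probability. Let $\|\mathcal T\|\le\infty$ be the norm on $L^2(\nu)$ of the operator with kernel $\kappa$.

By Theorem 2.2 a), (3.1) and (3.7), the kernels $n\Phi_n(w(\cdot,\cdot))$ on the discrete space $\mathcal S$ are graphical in the sense of [4, Definition 2.9]. Their limit $\kappa$ is positive, hence irreducible. We may therefore use these results of [4, Section 3.1, Theorem 3.14 and Section 6].

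- **(B1)** The largest component has $\zeta n+o_P(n)$ nodes and the second largest has $o_P(n)$. Moreover, $\zeta>0$ if and only if $\|\mathcal T\|>1$.
- **(B2)** If $1<\|\mathcal T\|<\infty$, then $H_n\le(1+o_P(1))\ln n/\ln\|\mathcal T\|$.
- **(B3)** If a sequence of kernels increases to $\kappa$, its survival probabilities tend to $\zeta$.

By (B1), the network is robust if and only if $\|\mathcal T\|=\infty$. We also use a fact on Erdős–Rényi graphs [6].

- **(B4)** If $N\to\infty$ and $Np\ge(\ln N)^4$, then with high probability $G(N,p)$ is connected and has diameter $O(\ln N/\ln(Np))$.

### 5.1 The logarithmic regime

Let $B_n$ be the matrix $(\Phi_n(w(X_i,X_j)))_{i,j\le n}$. Counting paths, the expected number of ordered pairs at distance at most $d$ is at most

$$\sum_{r=0}^d\mathbf 1^{T}B_n^r\mathbf 1\le n\sum_{r=0}^d\|B_n\|^r.\tag{5.1}$$

**Theorem 5.1.** *In the setting of Theorem 4.1, let $\overline\rho<1$. Then $\|\mathcal T\|<\infty$, so the network is not robust. If $\|\mathcal T\|>1$, then*

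$$\frac{H_n}{\ln n}\xrightarrow{P}\frac1{\ln\|\mathcal T\|}.$$

*This applies to the sigmoid link in case (Hom), and to all scale-free networks with $\tau>5$ in case (Int).*

**Proof.** By (3.5), $\kappa(x,y)^2\le Ce^{\gamma(a(x)+a(y))}$ for some $\gamma<1$. So $\mathcal T$ is Hilbert–Schmidt. By (3.6), deleting from $B_n$ the rows and columns whose types lie outside a large finite set $\mathcal S_0$ is a perturbation of uniformly small Frobenius norm. The remaining matrix has the same norm as

$$\Big(\sqrt{\nu_n(x)}\;n\Phi_n(w(x,y))\sqrt{\nu_n(y)}\Big)_{x,y\in\mathcal S_0},$$

which converges entrywise. Hence $\|B_n\|\to\|\mathcal T\|$. The lower bound on $H_n$ follows from (5.1) and (B1). The upper bound is (B2). ∎

### 5.2 The ultra-small regime

Given integers $s_1<s_2<\cdots$, define the *layers* $W_j=\{i\le n:X_i=[s_j]\}$. Let $j_n$ be the last index with $\ell(s_j)\le\frac14\ln n$. For large $j\le j_n$, Theorem 2.2 b), Lemma 3.1 a) and $\overline\rho<2$ give

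$$|W_j|\ge n\pi_{s_j}\ge n^{2/3},\qquad\kappa([s],[s_j])\le e^{2\ell(s_j)}\le\sqrt n\quad\text{for }s\le s_j.\tag{5.2}$$

By (3.1), the edge probabilities within and between these layers are thus comparable to $\kappa/n$.

**Lemma 5.2.** *Let $\overline\rho<2$ and $\zeta>0$. Suppose that there are positive integers $r_j$ and summable numbers $\delta_j$, not depending on $n$, and numbers $\Delta_n$, such that:*

a) *for all large $j<j_n$, any given node of $W_j$ is, with probability at least $1-\delta_j$, joined to $W_{j+1}$ by a path of length at most $r_j$ that stays in $W_j$ until its last step;*

b) *with high probability, $W_{j_n}$ induces a connected graph of diameter at most $\Delta_n$.*

*Then $H_n\le2\sum_{j<j_n}r_j+\Delta_n+O_P(1)$.*

**Proof.** Fix $\eta>0$. By (B3), there is a finite set $\mathcal S_0$ such that the branching process restricted to $\mathcal S_0$ survives with probability greater than $\zeta-\eta$. Choose $j_0$ so large that $\sum_{j\ge j_0}\delta_j<\eta$ and that, for $j\ge j_0$, a) applies, $\nu([s_j])>0$ and $[s_j]\notin\mathcal S_0$.

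An individual with type in $\mathcal S_0$ has a child of type $[s_{j_0}]$ with probability bounded away from zero. So there is $d$ such that, with probability greater than $\zeta-2\eta$, type $[s_{j_0}]$ is reached within $d$ generations through types in $\mathcal S_0$. This event involves finitely many types and generations, for which the exploration of $G_n$ converges to the branching process. Hence, for large $n$, a uniform node reaches $W_{j_0}$ in this way with probability at least $\zeta-2\eta$.

The edges used so far, and those used in a) for different $j\ge j_0$, form disjoint sets. Let $Y$ be the set of nodes within distance $d+\sum_{j<j_n}r_j$ of $W_{j_n}$. By independence, $E|Y|\ge(\zeta-3\eta)n$.

By b), with high probability any two nodes of $Y$ are within distance $2d+2\sum_{j<j_n}r_j+\Delta_n$. In particular $Y$ lies in one component. By (B1), the expected number of nodes of the largest component outside $Y$ is at most $(3\eta+o(1))n$. Since $\eta$ is arbitrary, the lemma follows. ∎

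**Theorem 5.3.** *In the setting of Theorem 4.1, let the network be scale-free with exponent $\tau$, where $\tau>2$ in case (Hom) and $2<\tau<5$ in case (Int). Then it is robust, and*

$$\frac{H_n}{\ln\ln n}\xrightarrow{P}\frac2{\ln\Gamma},\qquad\Gamma=\begin{cases}\tau/(\tau-1)&\text{in case (Hom)},\\ 4/(\tau-1)&\text{in case (Int)}.\end{cases}$$

**Proof.** By Theorem 4.1, $\ln f/g\to\rho\in(1,2)$. We have $\Gamma=\rho$ in case (Hom) and $\Gamma=\rho^2$ in case (Int). By Lemma 3.1 a), as $s\to\infty$,

$$\|\mathcal T\|\ge\pi_s\,\kappa([s],[s])\ge e^{(\rho-1-o(1))\ell(s)}.\tag{5.3}$$

So $\|\mathcal T\|=\infty$ and $\zeta>0$.

*Upper bound.* Fix $\gamma\in(1,\Gamma)$, so that $\rho M(1,\gamma)>\gamma$. Choose $s_j$ with $\ell(s_j)\sim\gamma^j$. Then $j_n\sim\ln\ln n/\ln\gamma$. By (5.2) and Lemma 3.1 a), the expected number of neighbors in $W_{j+1}$ of a node of $W_j$ is at least

$$\exp\{(\rho M(1,\gamma)-\gamma-o(1))\gamma^j\},$$

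where $o(1)$ refers to $j\to\infty$ and is uniform in $n$. Thus condition a) of Lemma 5.2 holds with $r_j=1$. By (5.3), the layer $W_{j_n}$ induces an Erdős–Rényi graph whose mean degree exceeds a fixed positive power of $n$. By (B4) we may take $\Delta_n=O(1)$. Now apply Lemma 5.2 and let $\gamma\uparrow\Gamma$.

*Lower bound.* Fix $\gamma>\Gamma$. We use $\rho\min(a,b)\le\rho a$ in case (Hom), and $\rho\sqrt{ab}\le\rho^2a/2+b/2$ in case (Int). For small $\varepsilon$, (3.5) then gives

$$\kappa(x,y)\le C\exp\{\gamma(1-\theta)a(x)+\theta a(y)\},\tag{5.4}$$

with $\theta=\varepsilon$ and $\theta=\frac12+\varepsilon$ respectively. Put $\psi_i=e^{(1-\theta)a(X_i)}\ge1$. Since $\int e^ad\nu_n\le C$,

$$\sum_{j\le n}\Phi_n(w(X_i,X_j))\,\psi_j\le C\psi_i^\gamma .$$

Let $U$ be a uniform node, and let $S_t$ be the sum of $\psi_i$ over the ball of radius $t$ around $U$. Given the exploration of this ball, the expectation of $S_{t+1}$ is at most $S_t+CS_t^\gamma$, hence at most a constant times $S_t^\gamma$. Jensen's inequality gives

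$$E\ln S_{t+1}\le C+\gamma E\ln S_t .$$

Since $ES_0\le C$, we get $E\ln S_t\le C\gamma^t$. Fix $\eta\in(0,1)$ and take $t=\lfloor(1-\eta)\ln\ln n/\ln\gamma\rfloor$. Then $S_t=n^{o_P(1)}$.

Let $U'$ be an independent uniform node, with corresponding sum $S_t'$. With high probability $U'$ lies outside the ball $\mathcal B$ of radius $t$ around $U$. Explore the ball $\mathcal B'$ of radius $t$ around $U'$ in the graph with $\mathcal B$ removed. If $U$ and $U'$ are within distance $2t$, some edge joins $\mathcal B'$ to a node at distance exactly $t$ from $U$. None of these pairs has been examined. By (5.4), the conditional probability of such an edge is at most

$$\frac Cn\,S_t^{\gamma}\,(S_t')^{1/(1-\theta)}\xrightarrow{P}0 .$$

Both nodes lie in the largest component with probability tending to $\zeta^2>0$. So $P(H_n\le2t)\to0$. Finally let $\eta\downarrow0$ and $\gamma\downarrow\Gamma$. ∎

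### 5.3 The critical exponent

At $\tau=5$ the leading terms in (5.3) cancel. For the sigmoid link, the distances are then decided by the fluctuations of the times $T_k$.

**Theorem 5.4.** *Assume (Int), $\beta=0$, and (3.1) with $f(w)=qe^{Kw}$ and $2\alpha\mu K=m_R$, so that $\tau=5$. Then the network is robust, and*

$$\frac{\ln H_n}{\ln\ln n}\xrightarrow{P}\frac14 .$$

**Proof.** Here $K\mu=\omega/2$, so that $K\mu st=\sqrt{\ell(s)\ell(t)}$.

*Choice of the layers.* Write $\Sigma_k=E_1+\dots+E_k$ with independent unit exponential variables, and let

$$I_s=\sum_{k\le s}(k-\Sigma_k)=\sum_{i\le s}(s-i+1)(1-E_i).$$

By (2.1) and Lemma 2.1 b), $\ln\pi_s\ge-\ell(s)+\omega I_s-o(s\ln s)$. By (3.3) and Borel–Cantelli, $w([s],[s])=\mu s^2+O(s\ln s)$. Hence

$$\ln\big(\pi_s\,\kappa([s],[s])\big)\ge\omega I_s-O(s\ln s).\tag{5.5}$$

Let $t_m=2^{m^2}$. In the second expression for $I_{t_m}$, the terms with $i\le t_{m-1}$ have total variance at most $t_m^2t_{m-1}$. By Chebyshev's inequality and Borel–Cantelli, their sum is eventually at most $t_m^{3/2}$ in absolute value. The remaining sums are independent for different $m$, and after division by $t_m^{3/2}$ they converge in law to $\mathcal N(0,1/3)$. By the strong law, they exceed $2t_m^{3/2}$ for a set of indices $m$ of positive asymptotic density. Ratios of consecutive elements of such a set tend to $1$.

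Therefore, by (5.5), there is a.s. a sequence $(s_j)$ with

$$s_{j+1}\ge2s_j,\qquad s_{j+1}=s_j^{1+o(1)},\qquad\pi_{s_j}\kappa([s_j],[s_j])\ge\exp\{(\omega-o(1))s_j^{3/2}\}.$$

In particular $\|\mathcal T\|=\infty$, and the network is robust.

*Upper bound.* For large $j\le j_n$, (5.2) shows that $W_j$ induces a graph $G(N,p)$ with

$$N\ge n^{2/3},\qquad p\le Cn^{-1/2},\qquad d:=Np\ge\exp(\omega s_j^{3/2}/2).$$

Let $j<j_n$ and $m=1/\pi_{s_{j+1}}\le n^{1/3}$. Explore $W_j$ from a given node. While the ball has fewer than $m$ nodes, a sphere of $z$ nodes is followed by one whose size dominates $\mathrm{Bin}(\lceil N/2\rceil,zp/2)$. This size is at least $zd/8$, except with probability at most $e^{-zd/32}$. So, except with probability at most $\sum_{z\ge1}e^{-zd/32}$, the ball reaches $m$ nodes within radius

$$\lceil\ln m/\ln(d/8)\rceil=O\big(s_{j+1}^2s_j^{-3/2}\big).$$

The probability that these nodes have no neighbor in $W_{j+1}$ is at most $\exp\{-\kappa([s_j],[s_{j+1}])/C\}$. By (3.4), $w([s_j],[s_{j+1}])\ge\mu s_j^2/2$ for large $j$. Both failure probabilities are thus summable in $j$, uniformly in $n$. Condition a) of Lemma 5.2 holds with $r_j=s_j^{1/2+o(1)}$.

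Since $s_{j_n}=(\ln n)^{1/2+o(1)}$, we have $\sum_{j<j_n}r_j\le(\ln n)^{1/4+o(1)}$. By (B4) we may take $\Delta_n=O(s_{j_n}^{-3/2}\ln n)$, which obeys the same bound. Lemma 5.2 gives the upper bound.

*Lower bound.* We first sharpen Theorem 2.2 c). Fix $\varepsilon\in(0,\frac14)$. The variable $R_{T_k}$ has the law of $R_1$, because $\{T_k=n\}$ is independent of $R_n$. Hence $R_{T_k}\le k$ eventually. By (2.2), also $\overline p_k\le k^2R_{T_k}/(vT_k)$ eventually. Since $\Sigma_k=k+o(k^{1/2+\varepsilon})$, (2.1) gives

$$\overline p_k\le C\exp(-\omega k+k^{1/2+\varepsilon}).$$

In (2.4), write the $j$-th smallest element of $x$ as $j+u_j$ with $u_j\ge0$. Subadditivity of $k^{1/2+\varepsilon}$ yields

$$e_s\le e^{-\ell(s)+s^{3/2+\varepsilon}}\Big(C\sum_{u\ge0}e^{-\omega u+u^{1/2+\varepsilon}}\Big)^s.$$

So the variables $\phi_i=\exp\{\ell(|X_i'|)-2|X_i'|^{3/2+\varepsilon}\}$ satisfy $\sup_iE[\phi_i\mid\mathcal F_{i-1}]<\infty$ a.s. A nonnegative adapted series converges a.s. where the series of its conditional means does. Thus $\sum_i\phi_i/(i\ln^2(i+1))<\infty$, and $\sum_{i\le n}\phi_i=O(n\ln^2n)$.

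Theorem 2.2 c) gives $\max_{i\le n}|X_i|=O(\sqrt{\ln n})$. Recalling that $|X_i|\le|X_i'|+N_*$, we obtain for large $n$

$$\frac1n\sum_{i\le n}e^{\ell(|X_i|)}\le\exp\{(\ln n)^{3/4+\varepsilon}\}.$$

Moreover, $J(X_i)\le|X_i|\ln(L_n+2)\le(\ln n)^{1/2+o(1)}$ for $i\le n$. So (3.4) gives, for $i,j\le n$ and large $n$,

$$\ln\kappa(X_i,X_j)\le\tfrac12\ell(|X_i|)+\tfrac12\ell(|X_j|)+(\ln n)^{3/4+\varepsilon}.$$

Bounding the operator norm by the Frobenius norm, we get $\|B_n\|\le C\exp\{2(\ln n)^{3/4+\varepsilon}\}$. By (5.1), only $o_P(n^2)$ pairs are within distance $(\ln n)^{1/4-2\varepsilon}$. Since $\zeta>0$ and $\varepsilon$ is arbitrary, the proof is complete. ∎

## 6 Conclusions

For $\beta\in[0,1)$, under homophily or interaction with positive mean, an Indian Buffet attribute structure can produce every degree exponent $\tau>1$, and Theorem 4.1 identifies all the positive nondecreasing links that do so. A power law in the number of features is neither necessary nor sufficient. With the sigmoid link, the only scale-free case is interaction with a logarithmically growing number of features.

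For $\tau>2$, the resulting networks do not follow the classical picture. Under homophily they are ultra-small for every exponent. Under interaction, the change from doubly logarithmic to logarithmic distances takes place at $\tau=5$.

Several cases are not covered. For $\beta=1$ the number of features per node diverges, and the limit $\nu$ no longer lives on finite sets. We have not determined the distances for $\tau\le2$, or for general links at $\tau=5$. For centered influence matrices and general links, the error term in (3.4) becomes the main term, so a different analysis is needed. Finally, the mixed models of [3], which add preferential attachment or triadic closure, have dependent edges and remain to be studied.

## References

[1] P. Berti, I. Crimaldi, L. Pratelli, P. Rigo. Central limit theorems for an Indian buffet model with random weights. *Ann. Appl. Probab.* 25 (2015).

[2] N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

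[3] P. Boldi, I. Crimaldi, C. Monti. A network model characterized by a latent attribute structure with competition. arXiv:1407.7729 (2014).

[4] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31 (2007).

[5] F. Caron, E. B. Fox. Sparse graphs using exchangeable random measures. *J. R. Stat. Soc. B* 79 (2017).

[6] F. Chung, L. Lu. The diameter of sparse random graphs. *Adv. Appl. Math.* 26 (2001).

[7] F. Chung, L. Lu. The average distances in random graphs with given expected degrees. *Proc. Natl. Acad. Sci. USA* 99 (2002).

[8] I. Crimaldi, M. Del Vicario, G. Morrison, W. Quattrociocchi, M. Riccaboni. Modeling networks with a growing feature-structure. arXiv:1504.07101 (2015).

[9] S. Dereich, C. Mönch, P. Mörters. Typical distances in ultrasmall random networks. *Adv. Appl. Probab.* 44 (2012).

[10] T. L. Griffiths, Z. Ghahramani. The Indian buffet process: an introduction and review. *J. Mach. Learn. Res.* 12 (2011).

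[11] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[12] R. van der Hofstad. *Random Graphs and Complex Networks, Volume 2.* Cambridge University Press, 2024.

[13] M. Kaufmann, U. Schaller, T. Bläsius, J. Lengler. Assortativity in geometric and scale-free networks. arXiv:2508.04608 (2025).

[14] M. Kim, J. Leskovec. Multiplicative attribute graph model of real-world networks. *Internet Math.* 8 (2012).

[15] J. Lee, L. F. James, S. Choi, F. Caron. A Bayesian model for sparse graphs with flexible degree distribution and overlapping community structure. arXiv:1810.01778 (2018).

[16] K. T. Miller, T. L. Griffiths, M. I. Jordan. Nonparametric latent feature models for link prediction. *Advances in Neural Information Processing Systems* 22 (2009).

[17] I. Norros, H. Reittu. On a conditionally Poissonian graph process. *Adv. Appl. Probab.* 38 (2006).

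[18] A. Vázquez, Y. Moreno. Resilience to damage of graphs with degree correlations. *Phys. Rev. E* 67 (2003).

[19] J. E. Yukich. Ultra-small scale-free geometric networks. *J. Appl. Probab.* 43 (2006).
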